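# Sparse Deconvoluted Pairwise Regression with Corrupted Covariates and Errors Without Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Wang and Zou (2024, JASA) smoothed the rank regression loss to obtain a sparse estimator that needs no moment of the error and is almost as easy to compute as the Lasso. One advantage of least squares remains beyond such losses. Its normal equations are linear in the coefficients and quadratic in the covariates, so they can be corrected for noisy or missing covariates. We show that robustness does not require giving this up. If the error is independent of the covariates, then, whatever its distribution, the coefficient vector exactly solves a linear system that is quadratic in the covariates and bounded in the response. Suppose the covariates $x$ are sub-Gaussian with a well-conditioned covariance, and are seen only through unbiased sub-exponential surrogates of $x$ and $xx^{\mathrm T}$. Then a linear program attains the rate $\sqrt{s\log p/n}$ for every error distribution once $n\gtrsim s\log p$. For Gaussian designs, error densities of tail index $\alpha\in(0,2)$ and a range of $(n,p,s)$, we find the minimax rate over all such corruption mechanisms. It is $(R^{1-\alpha/2}+\tau R)\sqrt{s\log p/n}$, where $R\ge1$ is the norm of the coefficient vector and $\tau>0$ is the level of corruption. In fixed dimension the estimator is asymptotically normal.

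**Keywords:** Deconvolution, Heavy tails, High dimensions, Measurement error, Missing data, Rank regression

# 1 Introduction

Penalized least squares is the standard tool for sparse regression (Tibshirani, 1996; Candes and Tao, 2007). Much of its reach comes from the normal equations
$$\operatorname{Cov}(x,y)=\operatorname{Cov}(x)\,\beta^*. \tag{1.1}$$
They involve the covariates only through $x$ and $xx^{\mathrm T}$. If the covariates are noisy or partly missing, it is enough to insert unbiased surrogates for these two quantities. This is the basis of the corrected Lasso (Loh and Wainwright, 2012), the conic estimator (Belloni, Rosenbaum and Tsybakov, 2017) and CoCoLasso (Datta and Zou, 2017). For additive noise these methods need its covariance and not its distribution. Their theory assumes sub-Gaussian regression errors, and for Cauchy errors the left side of (1.1) does not exist.

Rank regression handles heavy tails by working with pairwise differences of residuals. Wang et al. (2020) developed its high-dimensional theory. Zhou, Wang and Zou (2024) introduced convoluted rank regression (CRR), whose loss is
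$$\frac1{n(n-1)}\sum_{i\ne j}L_h\{y_i-y_j-(x_i-x_j)^{\mathrm T}\beta\},$$
where $L_h$ is the absolute value smoothed by a kernel. They showed that the symmetry of pairwise differences removes the smoothing bias at every bandwidth $h$. Cai et al. (2024) and Tu et al. (2026) treat inference and general rank scores. All this work uses exactly observed covariates.

The robust methods we know for corrupted covariates need extra structure. He and Liang (2000) assume that the regression and measurement errors are jointly spherical. Wang, Stefanski and Zhu (2012) assume normal or Laplace measurement errors. Nghiem, Byrd and Potgieter (2020) assume symmetric errors and asymmetric covariates. Feng, Wang and Zhou (2026) study prediction in a principal-components basis, with a contamination term in the error bound. There is also a basic obstacle: when only the variance of the measurement error is known, no nonlinear function of the residual can be corrected (Proposition 1).

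We therefore ask whether the form of (1.1) can be kept when the error has no moments. It can, if the error is independent of the covariates. We use the same pairwise symmetry as CRR, but put a kernel on the *sum* of two responses and leave their difference untransformed. A particular deconvolution kernel then removes every unbounded function of the response. We call the method *deconvoluted pairwise regression* (DPR).

Theorem 1 gives the resulting identity. For sub-Gaussian designs and sub-exponential surrogates, Theorems 2 and 3 give the rate $\sqrt{s\log p/n}$ for every error distribution, with tuning that does not use that distribution. Theorem 4 gives a matching lower bound for Gaussian designs and power-law errors, when the corruption mechanism is unknown and may depend on the response. Theorem 5 gives asymptotic normality in fixed dimension. We know of no earlier root-$n$ consistent estimator at this level of generality, even for $p=1$.

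Several ingredients have precedents. Pairwise symmetry is used by Honoré and Powell (1994), and characteristic functions of residuals by Chambers and Heathcote (1981). Integrating a ratio of characteristic functions goes back to Kotlarski (1967) and Li and Vuong (1998). Second derivatives of log characteristic functions are used for identification by Yeredor (2000) and Ben-Moshe (2021). When all moments exist, the Taylor coefficients of our identity are cumulant relations of Geary (1942). Our contribution is the integrated form, which needs no moment of $y$, and its statistical theory. Regression on a transformed response (Li and Duan, 1989) is also linear, but it needs a linearity condition on the design and recovers $\beta^*$ only up to scale.

Section 2 introduces the method, Section 3 states the theory and Section 4 describes the computation. Proofs are in the Appendix.

# 2 Deconvoluted Pairwise Regression

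## 2.1 Notation and definitions

We write $\|\cdot\|_q$ for the $\ell_q$ norm, $a\wedge b=\min(a,b)$ and $\mathrm i=\sqrt{-1}$. Transposes of complex vectors are not conjugated. A prime on a random variable denotes an independent copy. The characteristic function of $y$ is $\phi_y$, and that of $\varepsilon$ is $\phi_\varepsilon$. The letters $c,C$ denote positive constants that may change from line to line.

## 2.2 Canonical deconvoluted pairwise regression

Consider the model
$$y=x^{\mathrm T}\beta^*+\varepsilon,\qquad x\in\mathbb R^p,\quad \mathbb E\|x\|_2^2<\infty,$$
with any intercept absorbed into $\varepsilon$. We observe $n$ independent copies of $(y,z,Z)$, where $z$ is an integrable vector and $Z$ is an integrable symmetric matrix.

**Assumption 1.** *The error $\varepsilon$ is independent of $x$. Moreover $\mathbb E(z\mid x,\varepsilon)=x$ and $\mathbb E(Z\mid x,\varepsilon)=xx^{\mathrm T}$.*

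Clean data have $(z,Z)=(x,xx^{\mathrm T})$. Two other examples are standard.

*Additive noise.* Let $z=x+w$, where, given $(x,\varepsilon)$, the noise $w$ has mean zero and known covariance $\Sigma_w$. Take $Z=zz^{\mathrm T}-\Sigma_w$. The conditional law of $w$ is otherwise unknown.

*Missing entries.* Let each entry of $x$ be missing independently with known probability $r\le1/2$. Put $z_j=x_j/(1-r)$ if $x_j$ is seen and $z_j=0$ otherwise. Take $Z=zz^{\mathrm T}-r\operatorname{diag}(zz^{\mathrm T})$.

One might first try to correct a robust score, in the sense of Stefanski (1989). The following elementary fact rules this out.

**Proposition 1.** *Let $p=1$ and $\tau>0$. Suppose $\mathbb E\,T(y,x+w)=G(y,x)$ for all real $x,y$ and every finitely supported $w$ with mean $0$ and variance $\tau^2$. Then $G(y,\cdot)$ is a polynomial of degree at most two.*

So robustness has to come from the response alone. Exchanging $\varepsilon$ and $\varepsilon'$ changes the sign of $\varepsilon-\varepsilon'$ and leaves $y+y'$ fixed. Hence, for any weight function $W$ that makes the expression integrable,
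$$\mathbb E\big[W(y+y')(x-x')\{y-y'-(x-x')^{\mathrm T}\beta^*\}\big]=0. \tag{2.1}$$
This equation is linear in $\beta^*$ and quadratic in the covariates. A decaying $W$ discards pairs that contain one outlier, but two outliers of opposite sign still pass. The following construction removes that problem. Define
$$m(t)=\frac{\mathbb E(ze^{\mathrm ity})}{\phi_y(t)},\qquad S(t)=\frac{\mathbb E(Ze^{\mathrm ity})}{\phi_y(t)}-m(t)m(t)^{\mathrm T},$$
$$\gamma_h=h\operatorname{Im}m(1/h),\qquad \Gamma_h=h\int_0^{1/h}\operatorname{Re}S(t)\,\mathrm dt .$$

**Theorem 1.** *Let Assumption 1 hold, and let $h>0$ be such that $\phi_y$ has no zero in $[0,1/h]$. Then*
$$\gamma_h=\Gamma_h\beta^*.$$
*The condition holds for all sufficiently large $h$, and $\Gamma_h\to\operatorname{Cov}(x)$ as $h\to\infty$.*

**Remark 1.** *When $\varepsilon$ has a mean, differentiating $m$ shows that $2(\gamma_h-\Gamma_h\beta^*)$ is the left side of (2.1) with*
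$$W(u)=h\int_0^{1/h}\operatorname{Re}\{e^{\mathrm itu}/\phi_y(t)^2\}\,\mathrm dt .$$
*This is a deconvolution kernel for the law of $y+y'$, which explains the name. As in CRR, the bandwidth causes no bias.*

Let $\hat\phi,\hat m,\hat S$ be obtained from $\phi_y,m,S$ by replacing expectations with sample means. With $t_k=(k-1/2)/(nh)$, put
$$\hat\gamma=h\operatorname{Im}\hat m(1/h),\qquad \hat\Gamma=\frac1n\sum_{k=1}^n\operatorname{Re}\hat S(t_k).$$
The canonical DPR estimator is $\hat\Gamma^{-1}\hat\gamma$.

## 2.3 Sparse deconvoluted pairwise regression

Let $s=\|\beta^*\|_0$ and $R=\|\beta^*\|_2$. In the sparse results we take $s\ge1$ and $p\ge2$. Sparse DPR applies the Dantzig selector (Candes and Tao, 2007) to the new equations:
$$\hat\beta\in\arg\min\big\{\|\beta\|_1:\ \|\hat\gamma-\hat\Gamma\beta\|_\infty\le\lambda\big\}. \tag{2.2}$$
An estimator is set to zero whenever its definition fails.

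# 3 Theoretical Justifications for Sparse DPR

## 3.1 Rate of convergence

We make two further assumptions. Neither restricts the distribution of $\varepsilon$.

**Assumption 2.** *$\mathbb Ex=0$, and $\Sigma=\operatorname{Cov}(x)$ has smallest eigenvalue at least $\rho>0$. For all unit vectors $u$ and integers $k\ge1$, $\mathbb E|u^{\mathrm T}x|^{2k}\le k!\,M^{2k}$.*

**Assumption 3.** *There is $\tau\in[0,1]$ such that, for all unit vectors $u,v$ and integers $k\ge2$,*
$$\mathbb E|u^{\mathrm T}(z-x)|^k\le k!\,\tau^2M^k,\qquad \mathbb E|u^{\mathrm T}(Z-xx^{\mathrm T})v|^k\le k!\,\tau^2M^k .$$

We call $\tau$ the corruption level. Both examples satisfy Assumption 3 after $M$ is enlarged, because a product of two sub-Gaussian variables is sub-exponential. For additive noise it suffices that $w/\tau$ is sub-Gaussian.

For missing entries one may take $\tau^2=r$. Indeed, $z-x=Dx$ for an independent diagonal matrix $D$ with entries in $[-1,1]$. Given $D$, the sub-Gaussian norm of $u^{\mathrm T}Dx$ is of order at most $M\|Du\|_2$, and $\mathbb E\|Du\|_2^k\le2r$ for $k\ge2$. The diagonal correction has sub-exponential norm of order at most $rM^2$.

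The size of the error enters through the truncated variance
$$\sigma_h^2=\mathbb E\{(\varepsilon-\varepsilon')^2\wedge h^2\}\le h^2\wedge2\operatorname{Var}(\varepsilon).$$

**Theorem 2.** *Let Assumptions 1–3 hold and let $\omega\in(0,1)$. There are constants $c_0>0$, depending only on $(M,\rho)$, and $c,C$, depending only on $(M,\rho,\omega)$, with the following property. Suppose*
$$R\le c_0h,\qquad \min_{0\le t\le1/h}|\phi_\varepsilon(t)|\ge\omega . \tag{3.1}$$

*(i) For each unit vector $u$ and $1\le q\le cn$, with probability at least $1-Ce^{-q}$,*
$$|u^{\mathrm T}(\hat\gamma-\hat\Gamma\beta^*)|\le C\Big\{(\sigma_h+\tau h)\sqrt{\frac qn}+\frac{hq}n\Big\},\qquad |u^{\mathrm T}(\hat\Gamma-\Sigma)u|\le\frac\rho{36}.$$

*(ii) If $12s\log p\le cn$ and $\lambda\ge3C\{(\sigma_h+\tau h)\sqrt{\log p/n}+h\log p/n\}$, then with probability at least $1-2Cp^{-2}$,*
$$\|\hat\beta-\beta^*\|_2\le8\sqrt s\,\lambda/\rho,\qquad\|\hat\beta-\beta^*\|_1\le16s\lambda/\rho .$$

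Every error distribution satisfies (3.1) for large $h$. It may be skewed or discrete, and it may have no moment of any order. Part (i) does not use sparsity. It supplies the deviation and curvature bounds on which analyses of penalized least squares usually rest.

**Remark 2.** *If $\mathrm P(|\varepsilon|\le a)\ge1/2+\omega$ and $h\ge a/\sqrt\omega$, then $\operatorname{Re}\phi_\varepsilon(t)\ge(1/2+\omega)(1-\omega/2)-(1/2-\omega)\ge\omega$ on $[0,1/h]$. The bounds are therefore uniform over independent gross errors of any size, in any fixed proportion below one half.*

## 3.2 Data-driven tuning parameter selection

We now choose $h$ and $\lambda$ without knowing $s$, $R$ or the error distribution. Suppose four independent samples of size $n$ are available; dividing one sample into four changes only the constants. Let $d_0,A_1,A_2$ be constants, and let "ave" denote an average over $\lfloor n/2\rfloor$ disjoint pairs.

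1. On the first sample, set $\hat h=\inf\{h>0:\operatorname{ave}[\{(y-y')^2/h^2\}\wedge1]\le d_0/2\}$.
2. On the second, compute $\tilde\beta$ by (2.2) with $h=\hat h$ and $\lambda=A_1\hat h\sqrt{\log p/n}$.
3. On the third, set $\hat\sigma^2=\operatorname{ave}[\{y-y'-(z-z')^{\mathrm T}\tilde\beta\}^2\wedge\hat h^2]$.
4. On the fourth, compute $\hat\beta$ by (2.2) with $h=\hat h$ and $\lambda=A_2(\hat\sigma+\tau\hat h)\sqrt{\log p/n}$.

**Theorem 3.** *Let Assumptions 1–3 hold. There are constants $d_0,A_1,A_2,c,C$, depending only on $(M,\rho)$, such that the following holds when $s\log p\le cn$. Let $\varsigma$ be the $(1-d_0/16)$-quantile of $|\varepsilon-\varepsilon'|$. With probability at least $1-Cp^{-2}$,*
$$\|\tilde\beta-\beta^*\|_2\le C(\varsigma+R)\sqrt{\frac{s\log p}n}.$$
*If also $s\log p\le\tau^2n$, then with probability at least $1-Cp^{-2}$,*
$$\|\hat\beta-\beta^*\|_2\le C(\sigma_{\varsigma+R}+\tau R)\sqrt{\frac{s\log p}n}. \tag{3.2}$$

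The last condition can always be met by increasing $\tau$. When the error has a variance, (3.2) is at most a constant times $\{\operatorname{sd}(\varepsilon)+\tau R\}\sqrt{s\log p/n}$. This is the form of the known bounds for corrected least squares with sub-Gaussian errors.

## 3.3 Minimax optimality

Suppose $\varepsilon$ has a density $f$ with
$$c_f\le f(t)(1+|t|)^{1+\alpha}\le1/c_f\quad\text{for all }t,\qquad0<\alpha<2. \tag{3.3}$$
For $R\ge1$, $\sigma_{\varsigma+R}$ is then of order $R^{1-\alpha/2}$. This term grows with the signal even when $\tau$ is very small. The next result shows that it cannot be removed.

**Theorem 4.** *Fix $f$ satisfying (3.3), $R\ge1$ and $\tau\in(0,1]$. Let $\mathcal P$ be the set of models satisfying Assumptions 1–3 with $x\sim\mathrm N(0,I_p)$, $\varepsilon\sim f$, $\|\beta^*\|_0\le s$ and $\|\beta^*\|_2=R$, where $\rho=1$ and $M$ is a sufficiently large absolute constant. Suppose $p\to\infty$, $2\le s\le\sqrt p$ and $s\log p=o(n/\log^2n)$. There is $c>0$, depending only on $(\alpha,c_f)$, such that for all large $n$,*
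$$\inf_{\check\beta}\sup_{\mathcal P}\mathrm P\Big\{\|\check\beta-\beta^*\|_2\ge c\,(R^{1-\alpha/2}+\tau R)\sqrt{\frac{s\log p}n}\Big\}\ge\frac12 ,$$
*where the infimum is over all estimators.*

Together with (3.2), this identifies the minimax rate over $\mathcal P$, and DPR attains it without knowing $s$, $R$ or $f$. With clean covariates, the error bounds for rank regression and CRR do not involve $R$. With Cauchy errors, any fixed positive level of unknown corruption therefore costs a factor of order at least $\sqrt R$ in large samples.

**Remark 3.** *The term $\tau R$ already arises from Gaussian measurement error, as in Belloni, Rosenbaum and Tsybakov (2017). Our proof of the term $R^{1-\alpha/2}$ uses mechanisms that depend on the response, which Assumption 1 permits. We do not claim that this term is necessary for a particular known mechanism.*

## 3.4 Asymptotic normality and efficiency

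Define
$$\dot m(t)=\{z-m(t)\}\frac{e^{\mathrm ity}}{\phi_y(t)},$$
$$\dot S(t)=\{Z-zm(t)^{\mathrm T}-m(t)z^{\mathrm T}+m(t)m(t)^{\mathrm T}-S(t)\}\frac{e^{\mathrm ity}}{\phi_y(t)},$$
$$\psi_h=h\operatorname{Im}\dot m(1/h)-h\int_0^{1/h}\operatorname{Re}\dot S(t)\beta^*\,\mathrm dt .$$

**Theorem 5.** *Fix $p$ and a model satisfying Assumptions 1–3. Fix $h$ as in Theorem 1 with $\Gamma_h$ invertible. Then*
$$\sqrt n(\hat\Gamma^{-1}\hat\gamma-\beta^*)\Rightarrow\mathrm N(0,V_h),\qquad V_h=\Gamma_h^{-1}\mathbb E(\psi_h\psi_h^{\mathrm T})\Gamma_h^{-1}.$$
*If $\mathbb E\{(1+\|z\|_2^2)y^2\}<\infty$, then as $h\to\infty$, $V_h$ converges to the asymptotic covariance of corrected least squares.*

The influence function is bounded in $y$. When corrected least squares applies, the efficiency of DPR relative to it can be made arbitrarily close to one. We make no claim of semiparametric efficiency.

# 4 Computation

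Define pseudo-responses and weights by
$$\tilde y_i=h\operatorname{Im}\frac{e^{\mathrm iy_i/h}}{\hat\phi(1/h)},\qquad \tilde w_i=\frac1n\sum_{k=1}^n\operatorname{Re}\frac{e^{\mathrm it_ky_i}}{\hat\phi(t_k)} .$$
Then
$$\hat\gamma=\frac1n\sum_i\tilde y_iz_i,\qquad\hat\Gamma=\frac1n\sum_i\tilde w_iZ_i-\frac1n\sum_k\operatorname{Re}\{\hat m(t_k)\hat m(t_k)^{\mathrm T}\}.$$
These take $O(np^2+n^2p)$ operations, which for $p\ge n$ is the cost of forming a Gram matrix. Problem (2.2) is then one linear program, whether or not $\hat\Gamma$ is positive semidefinite.

Large outliers make $\hat S(t)$ oscillate rapidly, but the grid need not resolve these oscillations. All the results above include the error of the $n$-point grid.

# Appendix: Proofs

Write $\mu=x^{\mathrm T}\beta^*$. We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorems 2.3 and 2.10, applied to each real coordinate). Let $\bar X$ be the mean of $n$ independent copies of $X\in\mathbb C^4$, where $\mathbb E|X|^k\le k!\,\nu^2K^k$ for all $k\ge2$. Then, for $q\ge1$ and $a>0$,
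$$(\mathbb E|\bar X-\mathbb EX|^q)^{1/q}\le CK\big(\nu\sqrt{q/n}+q/n\big), \tag{A.1}$$
$$\mathrm P(|\bar X-\mathbb EX|>a)\le Ce^{-cn}, \tag{A.2}$$
where $C$ is absolute and $c$ depends only on $(a,\nu,K)$.

## A.1 Proofs of Proposition 1 and Theorem 1

*Proposition 1.* Take any four distinct real points. Some finitely supported law with mean $0$ and variance $\tau^2$ charges all four: give them small masses and adjust the two moments with a two-point law. The signed measure defining the third divided difference at these points annihilates $1,w,w^2$. Adding a small multiple of it gives another admissible law.

Comparing the two laws at $x=0$ shows that this divided difference of $T(y,\cdot)$ vanishes. So $T(y,\cdot)$ is a polynomial of degree at most two, and hence so is $G(y,\cdot)$. ∎

*Theorem 1.* By Assumption 1,
$$\mathbb E\{(1,z,Z)e^{\mathrm ity}\}=\phi_\varepsilon(t)\,\mathbb E\{(1,x,xx^{\mathrm T})e^{\mathrm it\mu}\}.$$
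The factor $\phi_\varepsilon(t)$ cancels in the ratios. Thus on $[0,1/h]$,
$$m(t)=\frac{\mathbb E(xe^{\mathrm it\mu})}{\mathbb Ee^{\mathrm it\mu}},\qquad S(t)=\frac{\mathbb E(xx^{\mathrm T}e^{\mathrm it\mu})}{\mathbb Ee^{\mathrm it\mu}}-m(t)m(t)^{\mathrm T}. \tag{A.3}$$
Since $\mathbb E\|x\|_2^2<\infty$, we may differentiate the first formula, obtaining $\mathrm dm/\mathrm dt=\mathrm iS(t)\beta^*$. Integrating over $[0,1/h]$ and taking imaginary parts gives the identity, because $m(0)$ is real. The last claims follow from continuity, $\phi_y(0)=1$ and $S(0)=\operatorname{Cov}(x)$. ∎

## A.2 Proof of Theorem 2

Dividing $y$, $\beta^*$ and $\lambda$ by $h$, we may assume $h=1$. Take $c_0\le1$ with $M^2c_0^2\le1/8$, and let $\mathcal T=\{t_1,\dots,t_n,1\}$. For $a=(a_0,a_1,a_2,a_3)\in\mathbb C^4$, define
$$g_1(a)=\frac{a_1}{a_0},\qquad g_2(a)=\frac{a_3}{a_0}-\frac{a_1a_2}{a_0^2}.$$
Both functions are unchanged when $a$ is multiplied by a nonzero scalar.

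**Step 1: comparison with a conditional mean.** Put
$$U=(1,\ u^{\mathrm T}z,\ z^{\mathrm T}\beta^*,\ u^{\mathrm T}Z\beta^*),\qquad U^0=(1,\ u^{\mathrm T}x,\ \mu,\ \mu\,u^{\mathrm T}x),$$
$$A(t)=\frac1n\sum_iU_ie^{\mathrm ity_i},\qquad B(t)=\frac{\phi_\varepsilon(t)}n\sum_iU_i^0e^{\mathrm it\mu_i}.$$
Then $u^{\mathrm T}(\hat\gamma-\hat\Gamma\beta^*)=\Psi(A)$, where
$$\Psi(A)=\operatorname{Im}g_1\{A(1)\}-\frac1n\sum_k\operatorname{Re}g_2\{A(t_k)\}.$$

The vectors $A(t)$ and $B(t)$ have a common mean $a(t)$. On $[0,1]$ it satisfies $|a(t)|\le C$ and $|a_0(t)|\ge\omega(1-\mathbb E|\mu|)\ge\omega/2$. So $g_1$ and $g_2$ are $C$-Lipschitz on the ball of radius $\omega/4$ about $a(t)$.

By (A.2) and a union bound, outside an event of probability $C(n+1)e^{-cn}$, both $A(t)$ and $B(t)$ lie in that ball for all $t\in\mathcal T$, and
$$\frac1n\sum_i\mu_i^2\le\frac14,\qquad\frac1n\sum_i(u^{\mathrm T}x_i)^2\le C. \tag{A.4}$$
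In that case $|\Psi(A)|\le|\Psi(B)|+C\mathcal D$, where
$$\mathcal D=|A(1)-B(1)|+\frac1n\sum_k|A(t_k)-B(t_k)| .$$

**Step 2: $\Psi(B)$ is only a quadrature error.** We have $g_1\{B(t)\}=b_1(t)/b_0(t)=:r(t)$, with
$$b_0(t)=\frac1n\sum_ie^{\mathrm it\mu_i},\qquad b_1(t)=\frac1n\sum_i(u^{\mathrm T}x_i)e^{\mathrm it\mu_i}.$$
As in Theorem 1, $r^{(1)}(t)=\mathrm ig_2\{B(t)\}$ and $r(0)$ is real. Thus $\Psi(B)$ is the error of the midpoint rule for $\int_0^1\operatorname{Im}r^{(1)}$, and $|\Psi(B)|\le\sup_{[0,1]}|r^{(3)}|/(24n^2)$.

Under (A.4), $|b_0|\ge1/2$ on $[0,1]$ and $\max_i|\mu_i|\le\sqrt n$. The functions $b_0^{(1)},b_0^{(2)},b_1,b_1^{(1)}$ are bounded by $C$, and $b_0^{(3)},b_1^{(2)},b_1^{(3)}$ are bounded by $Cn$. Each term of $r^{(3)}$ contains at most one factor from the second list. Hence $|\Psi(B)|\le C/n$.

**Step 3: the stochastic term.** The difference $A(t)-B(t)$ is a mean of independent centered copies of
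$$X=(U-U^0)e^{\mathrm ity}+U^0e^{\mathrm it\mu}\{e^{\mathrm it\varepsilon}-\phi_\varepsilon(t)\}.$$
The expression in braces is independent of $x$ and bounded by $2$. For $t\in[0,1]$ its second absolute moment is
$$1-|\phi_\varepsilon(t)|^2=\mathbb E[1-\cos\{t(\varepsilon-\varepsilon')\}]\le2\sigma_1^2. \tag{A.5}$$
Assumptions 2 and 3 therefore give $\mathbb E|X|^k\le k!(\sigma_1+\tau)^2C^k$. By (A.1) and Minkowski's inequality,
$$(\mathbb E\mathcal D^q)^{1/q}\le C\{(\sigma_1+\tau)\sqrt{q/n}+q/n\}.$$
By Markov's inequality, $\mathcal D$ exceeds $e$ times this bound with probability at most $e^{-q}$. The exceptional probability in Step 1 is at most $Ce^{-q}$ when $q/n$ is below a small constant. This proves the first bound in (i).

**Step 4: curvature.** Let $V=(1,u^{\mathrm T}z,u^{\mathrm T}z,u^{\mathrm T}Zu)$, and let $V^0$ be its version for clean data. By (A.3),
$$u^{\mathrm T}S(t)u=g_2\{\mathbb E(V^0e^{\mathrm it\mu})\},\qquad u^{\mathrm T}\Sigma u=g_2(\mathbb EV^0).$$
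For $t\in[0,1]$ the two arguments differ by at most $\mathbb E(|V^0||\mu|)\le C_Mc_0$, where $C_M$ depends only on $M$. So $|u^{\mathrm T}\{S(t)-\Sigma\}u|\le\rho/72$ if $c_0=c_0(M,\rho)$ is small enough.

Next, $u^{\mathrm T}\hat S(t)u=g_2(n^{-1}\sum_iV_ie^{\mathrm ity_i})$. By (A.2) and the Lipschitz argument of Step 1, $|u^{\mathrm T}\{\hat S(t)-S(t)\}u|\le\rho/72$ for all $t\in\mathcal T$, except with probability $C(n+1)e^{-cn}$. Averaging over the grid completes (i).

**Step 5: the linear program.** Apply (i) to the coordinate vectors with $q=3\log p$. Then $\beta^*$ is feasible with probability at least $1-Cp^{-2}$.

On each support of size $(2s)\wedge p$, take a $1/4$-net of the unit sphere. There are at most $(9p)^{2s}$ points in all. Apply (i) to these points with $q=12s\log p\ge2s\log(9p)+2\log p$. With probability at least $1-Cp^{-2}$, every principal submatrix of $\hat\Gamma-\Sigma$ of that size has spectral norm at most $\rho/18$.

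On these two events let $\Delta=\hat\beta-\beta^*$. Since $\|\hat\beta\|_1\le\|\beta^*\|_1$, we have $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. Split $\Delta$ into blocks $\Delta_l$ of $s$ coordinates in decreasing order of magnitude. Then
$$\sum_l\|\Delta_l\|_2\le\|\Delta\|_2+\|\Delta\|_1/\sqrt s\le3\|\Delta\|_2 ,$$
so $|\Delta^{\mathrm T}(\hat\Gamma-\Sigma)\Delta|\le\rho\|\Delta\|_2^2/2$. Feasibility of both vectors gives $\|\hat\Gamma\Delta\|_\infty\le2\lambda$. Therefore
$$\frac\rho2\|\Delta\|_2^2\le\Delta^{\mathrm T}\hat\Gamma\Delta\le2\lambda\|\Delta\|_1\le4\lambda\sqrt s\,\|\Delta\|_2,$$
which proves (ii). ∎

## A.3 Proof of Theorem 3

**The bandwidth.** Let $D(h)=\mathbb E[\{(y-y')^2/h^2\}\wedge1]$. The variables $\xi=\varepsilon-\varepsilon'$ and $\zeta=\mu-\mu'$ are independent and symmetric, and $\max(|\zeta+\xi|,|\zeta-\xi|)=|\zeta|+|\xi|$. Hence
$$2h^2D(h)\ge\max\{\sigma_h^2,\ \mathbb E(\zeta^2\wedge h^2)\}. \tag{A.6}$$
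We have $\mathbb E\zeta^2\ge2\rho R^2$ and $\mathbb E\zeta^4\le32M^4R^4$. The Paley–Zygmund inequality gives $\mathrm P(\zeta^2\ge\rho R^2)\ge c_1:=\rho^2/(32M^4)$. Thus
$$2D(h)\ge c_1\{(\rho R^2/h^2)\wedge1\}. \tag{A.7}$$

Choose $d_0<\min(c_1/2,\ c_1\rho c_0^2/2,\ 3/16)$. If $D(h)\le d_0$, then (A.7) gives $R\le c_0h$. Also (A.5) and (A.6) give $|\phi_\varepsilon|^2\ge1-4d_0\ge1/4$ on $[0,1/h]$. So (3.1) holds with $\omega=1/2$.

The function $D$ is continuous and nonincreasing, and tends to zero at infinity. It exceeds $d_0$ near zero by (A.7), since $R>0$. Choose $h_1<h_2$ with $D(h_1)=d_0$ and $D(h_2)=d_0/4$. Hoeffding's inequality at these two points shows that $\hat h\in[h_1,h_2]$ with probability at least $1-2e^{-cn}$. Condition on such a value $h=\hat h$. Then
$$d_0h^2/4\le h^2D(h)\le2\sigma_h^2+4M^2R^2,\qquad\sigma_h^2\le\varsigma^2+d_0h^2/16 .$$
Since $\sigma_h$ is nondecreasing and $\sigma_{Ch}\le C\sigma_h$ for $C\ge1$, it follows that
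$$h\le C(\sigma_h+R),\qquad h\le C(\varsigma+R),\qquad\sigma_h\le C\sigma_{\varsigma+R}. \tag{A.8}$$

**The first estimator.** Because $\sigma_h+\tau h\le2h$, Theorem 2 applies when $A_1$ is large. It gives $\|\tilde\beta-\beta^*\|_2\le Ch\sqrt{s\log p/n}$, and (A.8) yields the first claim.

**The second estimator.** Suppose $s\log p\le\tau^2n$, and condition also on a value of $\tilde\beta$ satisfying this bound. Then $\|\tilde\beta-\beta^*\|_2\le C\tau h$ and $\|\tilde\beta\|_2\le Ch$. The residual difference used in $\hat\sigma^2$ is
$$\xi+(x-x')^{\mathrm T}(\beta^*-\tilde\beta)-\{(z-x)-(z'-x')\}^{\mathrm T}\tilde\beta,$$
which is within $C\tau h$ of $\xi$ in $L^2$. If $\bar\sigma^2$ is the conditional mean of $\hat\sigma^2$, then $|\bar\sigma-\sigma_h|\le C\tau h$.

Bernstein's inequality for variables in $[0,h^2]$ gives, with probability at least $1-2p^{-2}$,
$$|\hat\sigma^2-\bar\sigma^2|\le C\big(\bar\sigma h\sqrt{\log p/n}+h^2\log p/n\big).$$
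Hence $|\hat\sigma-\bar\sigma|\le Ch\sqrt{\log p/n}\le C\tau h$. So $\hat\sigma+\tau h$ and $\sigma_h+\tau h$ agree up to constant factors. Also $h\log p/n\le\tau h\sqrt{\log p/n}$. For large $A_2$, Theorem 2 bounds the final error by $C(\sigma_h+\tau h)\sqrt{s\log p/n}$, and (A.8) gives (3.2). ∎

## A.4 Proof of Theorem 4

By the Gilbert–Varshamov bound, there is a set $\mathcal V$ of $(s-1)$-sparse unit vectors orthogonal to the first coordinate vector $e_1$, at mutual distance at least $1$, with $\log|\mathcal V|\ge cs\log p$. For $\delta\in(0,1/2)$ put
$$a=\sqrt{1-\delta^2},\qquad\theta_v=ae_1+\delta v,\qquad\beta_v=R\theta_v .$$
The vectors $\beta_v$ are $R\delta$-separated. Suppose the laws $P_v$ of one observation satisfy $n\operatorname{KL}(P_v,Q)\le\frac14\log|\mathcal V|$ for a common $Q$. By Fano's inequality, every estimator then has error at least $R\delta/2$ with probability at least $3/4-o(1)$ for some $v$. We establish the two terms of the rate separately.

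**Step 1: the term $\tau R$.** Use additive noise $w\sim\mathrm N(0,\tau^2I)$. Given $z$, the response is the sum of $\varepsilon$ and an independent normal variable with mean $z^{\mathrm T}\beta_v/(1+\tau^2)$ and variance $R^2\tau^2/(1+\tau^2)$. Let $Q$ correspond to $\beta^*=Re_1$. Adding $\varepsilon$ cannot increase the divergence, so
$$\operatorname{KL}(P_v,Q)\le\|\theta_v-e_1\|_2^2/(2\tau^2)\le\delta^2/\tau^2 .$$
Take $\delta=c\tau\sqrt{s\log p/n}$.

The remaining steps prove the term $R^{1-\alpha/2}$. Under $\beta_v$, write
$$x=(aT-\delta N)e_1+(\delta T+aN)v+x_\perp,\qquad y=RT+\varepsilon,$$
where $T,N,x_\perp$ are independent standard normal and $x_\perp$ is orthogonal to $e_1$ and $v$. Put $\bar T=\mathbb E(T\mid y)$ and $V=\operatorname{Var}(T\mid y)$.

**Step 2: a lower bound on $V$.** Any two adjacent intervals $I_1,I_2$ of length $R$ satisfy
$$\int_{I_2}f\ge cR^{-\alpha}\int_{I_1}f.$$
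Indeed, if $I_1$ meets $[-2R,2R]$, then $I_2\subset[-4R,4R]$, and $I_2$ has mass at least $cR^{-\alpha}$. Otherwise $f$ varies by a bounded factor on $I_1\cup I_2$.

Given $y$, the density of $T$ is proportional to $\varphi(t)f(y-Rt)$, where $\varphi$ is the standard normal density. Let $J_1=[\bar T-1/2,\bar T+1/2]$. Let $J_2$ be the adjacent unit interval on the left if $\bar T\ge0$, and on the right otherwise. Then $\inf_{J_2}\varphi\ge e^{-9/8}\sup_{J_1}\varphi$, so
$$\mathrm P(T\in J_2\mid y)\ge cR^{-\alpha}\,\mathrm P(T\in J_1\mid y).$$
It follows that
$$V\ge\tfrac14\mathrm P(T\notin J_1\mid y)\ge V_0:=cR^{-\alpha},$$
where we may take $V_0\le1$. From now on, $\delta^2=c'V_0\,s\log p/n$ for a small absolute constant $c'$. Thus $\delta\log n\to0$.

**Step 3: a less informative covariate with the same conditional moments.** Put
$$\kappa=(a^2+\delta^2/V)^{1/2},\qquad b=a\delta(1-1/V)/\kappa,$$
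$$\tilde x=\{a\bar T+\kappa(T-\bar T)\}e_1+\{\delta\bar T+b(T-\bar T)+N/\kappa\}v+x_\perp .$$
Direct calculation gives
$$\kappa^2V=a^2V+\delta^2,\qquad\kappa bV=a\delta(V-1),\qquad b^2V+\kappa^{-2}=\delta^2V+a^2 .$$
So $x$ and $\tilde x$ have the same first two moments given $y$. Also
$$\|x-\tilde x\|_2\le C(\delta/V_0)(|T|+|\bar T|+|N|), \tag{A.9}$$
and $\bar T$ is sub-Gaussian by Jensen's inequality.

The law of $(y,\tilde x_1)$ does not depend on $v$. Let $\tilde Q$ extend it by independent standard normal coordinates $2,\dots,p$. Given $(y,\tilde x_1)$, the variable $v^{\mathrm T}\tilde x$ is normal with variance $\kappa^{-2}$. Its unconditional second moment is $1$. The law $\tilde P_v$ of $(y,\tilde x)$ therefore satisfies
$$\operatorname{KL}(\tilde P_v,\tilde Q)=\tfrac12\mathbb E\log\kappa^2\le\delta^2/(2V_0). \tag{A.10}$$

**Step 4: the corruption mechanism.** Regard $\Phi(x)=(x,xx^{\mathrm T})$ as a point of the Euclidean space $\mathcal H$ of pairs consisting of a vector and a symmetric matrix, with the Frobenius norm on matrices. Let $\eta=\tau^2/2$ and $\Delta=\Phi(x)-\Phi(\tilde x)$.

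The vectors $x$ and $\tilde x$ differ only in the plane spanned by $e_1$ and $v$. So, in suitable orthonormal coordinates of $\mathcal H$,
$$\Delta/\eta=(B,\ d\,x_\perp^{\mathrm T},\ 0).$$
Here $B\in\mathbb R^5$ collects the vector and matrix entries within that plane, $d=\sqrt2(x-\tilde x)/\eta$ is viewed in $\mathbb R^2$, and $x_\perp$ is viewed in $\mathbb R^{p-2}$. Both $B$ and $d$ are functions of $(T,N,y)$, and $\mathbb E(B\mid y)=0$ by Step 3.

Let $\mathcal G=\{\|B\|_1\le1/2,\ \|d\|_2\le1\}$. Off $\mathcal G$ set $G=\Delta/\eta$. On $\mathcal G$ set
$$G=\big(G_1,\ d\,x_\perp^{\mathrm T}+(I_2-dd^{\mathrm T})^{1/2}G_2,\ G_3\big).$$
Given $(x,\varepsilon)$, the three variables $G_1,G_2,G_3$ are independent, $G_2$ and $G_3$ are standard normal, and $G_1$ has density $1+\sqrt{\pi/2}\sum_lB_l\operatorname{sgn}(g_l)$ relative to the standard normal law. In both cases $\mathbb E(G\mid x,\varepsilon)=\Delta/\eta$. Using an independent coin, report
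$$(z,Z)=\begin{cases}\Phi(\tilde x)/(1-\eta)&\text{with probability }1-\eta,\\ G&\text{with probability }\eta.\end{cases}$$
The conditional mean is $\Phi(\tilde x)+\Delta=\Phi(x)$, so Assumption 1 holds.

For Assumption 3, let $\ell$ be one of the linear functionals appearing there. The sub-exponential norm of $\ell\{\Phi(x)\}$ is bounded by an absolute constant. By (A.9), that of $\ell(\Delta)$ is at most $C\delta/V_0\le\eta$ for large $n$. We check the two branches in turn.

In the first branch the corruption equals $\{\eta\Phi(x)-\Delta\}/(1-\eta)$. Its contribution to the $k$th moment is at most $k!(C\eta)^k$.

In the second branch, condition on $(T,N,y)$. On $\mathcal G$ the last two components of $G$ are exactly standard normal and independent of $G_1$. So $G$ has density at most $2$ relative to the standard normal law on $\mathcal H$. Off $\mathcal G$ it equals $\Delta/\eta$. This branch contributes at most $\eta\,k!\,C^k$.

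Hence Assumption 3 holds with an absolute constant $M$.

**Step 5: the second branch is almost uninformative.** The density of $G$ on $\mathcal G$ is affine in $B$, and $\mathbb E(B1_{\mathcal G}\mid y)=-\mathbb E(B1_{\mathcal G^c}\mid y)$. The total variation distance between the law of $(y,G)$ and that of $y$ paired with an independent standard normal element of $\mathcal H$ is therefore at most
$$\mathrm P(\mathcal G^c)+\mathbb E(\|B\|_11_{\mathcal G^c}).$$
By (A.9), $\|B\|_1+\|d\|_2\le K\delta(1+T^2+\bar T^2+N^2)$, where $K$ depends only on $(R,\tau,f)$. The distance is thus $O(e^{-k_0/\delta})$ for some fixed $k_0>0$, which is $o(1/n)$.

Consequently, up to total variation $o(1)$, the whole sample arises from $n$ copies of $(y,\tilde x)$ by a randomization that does not depend on $v$. By (A.10), Fano's inequality applies when $c'$ is small. Finally, $R\delta/2=cR^{1-\alpha/2}\sqrt{s\log p/n}$. The larger of the two lower bounds is at least half their sum. ∎

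## A.5 Proof of Theorem 5

Let $\hat a(t)=n^{-1}\sum_i(1,z_i,Z_i)e^{\mathrm ity_i}$ and $a(t)=\mathbb E\hat a(t)$. Then $\mathbb E|\hat a(t)-a(t)|^2\le C/n$ for every $t$. By the law of large numbers, $\sup_t|\hat a(t)|\le C$ with probability tending to one. By Hoeffding's inequality and a union bound, with probability tending to one, $|\hat\phi-\phi_y|\le\frac12\min_{[0,1/h]}|\phi_y|$ at $1/h$ and at every $t_k$.

At these points Taylor's formula gives
$$\hat m-m=\frac1n\sum_i\dot m_i+O(|\hat a-a|^2),\qquad\hat S-S=\frac1n\sum_i\dot S_i+O(|\hat a-a|^2).$$
By (A.3), $S$ is twice continuously differentiable, so its midpoint error is $O(n^{-2})$. Hence $\hat\Gamma\to\Gamma_h$ in probability, and Theorem 1 gives
$$\hat\gamma-\hat\Gamma\beta^*=\frac1n\sum_i\psi_{h,n,i}+O_p(1/n),$$
where $\psi_{h,n}$ is $\psi_h$ with its integral replaced by the midpoint rule. Both have mean zero, and $\psi_{h,n}\to\psi_h$ in $L^2$ by dominated convergence. The central limit theorem proves the first claim.

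For the second claim, shift $y$ so that $\mathbb Ey=0$, which changes neither estimator. As $h\to\infty$,
$$\phi_y(1/h)=1+o(1/h),\qquad h\,m(1/h)\to\mathrm i\Sigma\beta^*.$$
Dominated convergence gives $h\operatorname{Im}\dot m(1/h)\to zy-\Sigma\beta^*$ in $L^2$, with dominating function $C(1+\|z\|_2)(1+|y|)$. Likewise, the integral term converges in $L^2$ to $(Z-\Sigma)\beta^*$. So
$$\Gamma_h^{-1}\psi_h\to\Sigma^{-1}(zy-Z\beta^*)\quad\text{in }L^2 .$$
The limit is the influence function of the corrected least squares estimator $(\bar Z-\bar z\bar z^{\mathrm T})^{-1}(\overline{zy}-\bar z\bar y)$, where bars denote sample means. ∎
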